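# ON THE CHOICE OF THE LOWER-LEVEL CONSTRAINTS IN AUGMENTED LAGRANGIAN METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Augmented Lagrangian method with lower-level constraints penalizes some constraints and keeps the others in its subproblems. We ask whether keeping one more constraint in the subproblems can slow down the outer iterations. The penalty parameter $\rho$ is fixed, and the subproblems are solved exactly near a solution at which the active gradients are linearly independent and the subproblem satisfies the strong second-order sufficient condition. The answer is no for convex or strictly complementary problems, and yes in general. Let $\rho_*$ be the penalty threshold above which the solution locally minimizes the Augmented Lagrangian, and let $b=\rho_*/(\rho-\rho_*)$. If $\rho>2\rho_*$, moving constraints to the lower level changes the local convergence factor from $q$ to at most $\sqrt{q+b-qb}$. This bound is best possible for all $q,b\in[0,1)$. For some problems with $\rho$ arbitrarily close to $2\rho_*$ from below, moving a single constraint turns convergence from every initial multiplier into divergence from an open set of them. These examples are quadratic programs with strictly convex subproblems, whose only degenerate constraints are lower-level bounds.

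**Key words:** Nonlinear programming, Augmented Lagrangian methods, lower-level constraints, rate of convergence, strict complementarity.

## 1. Introduction.

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ c_i(x)=0\ (i\in E),\quad c_i(x)\le 0\ (i\in I). \tag{1.1}$$

The method of Andreani, Birgin, Martínez and Schuverdt [1] divides the constraints into two groups. The *upper-level* constraints are penalized, and the *lower-level* constraints are imposed on every subproblem. The division is left to the user, who often has a real choice.

- Linear constraints may be penalized or kept in the subproblems [4].
- The small location problems of [1] are solved there in two ways, with the polygons and circles at the upper level and with them at the lower level.
- Low-rank solvers for semidefinite programming differ in which constraints they keep in the subproblems [9].

A lower-level constraint behaves like one with an infinite penalty parameter. One therefore expects a simple trade: each constraint that is moved to the lower level makes the subproblems harder and the outer iterations faster. We investigate whether the second half of this statement is true.

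We compare local linear convergence factors, in the worst case over nearby initial multipliers, for a fixed penalty parameter $\rho$ and exactly solved subproblems. We assume linear independence of the active gradients and strong second-order sufficiency for the subproblem. Let $q$ and $q'$ be the factors before and after some constraints are moved to the lower level. Let $\rho_*$ be the threshold above which, before the move, the solution locally minimizes the Augmented Lagrangian with the true multipliers. The results are the following.

1. If the problem is convex or strictly complementary, then $q'\le q$ (Theorem 4.2).
2. If $\rho>2\rho_*$, then $q'\le\sqrt{q+b-qb}<1$, where $b=\rho_*/(\rho-\rho_*)$ (Theorem 4.2).
3. This bound is best possible for all $q,b\in[0,1)$, even when only one constraint is moved (Theorem 5.3). For instance, $q$ can rise to nearly $\sqrt q$ when $b$ is arbitrarily small.
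4. The condition $\rho>2\rho_*$ cannot be replaced by $\rho>(2-\varepsilon)\rho_*$, since it may then happen that $q<1<q'$ (Theorem 5.4).

The examples behind items 3 and 4 have active lower-level bounds with null multipliers. This is the kind of degeneracy that the local analysis of [1] expressly admits. We also show that, with such a bound, the second-order hypothesis of [1, Theorem 5.5] does not imply boundedness of the penalty parameters, contrary to what is stated there.

The closest earlier work is that of Bertsekas [2, Chapter 2], who treats partial elimination of constraints. Under strict complementarity he expresses the convergence factor through the eigenvalues of the Hessian of the primal function, and finds that convergence requires twice the threshold penalty. The strictly complementary case of item 1 follows from this by eigenvalue interlacing. The convex case is natural in view of Rockafellar's proximal point interpretation [14]. We include both for completeness.

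Without strict complementarity, linear convergence for sufficiently large $\rho$ has been proved under several second-order conditions [5, 6, 10, 15], and boundedness of the penalty parameters with constrained subproblems is studied in [3]. These results give upper estimates for one given division of the constraints. To our knowledge, the actual rates of two divisions have not been compared in this setting.

Two of our tools have relatives in unconstrained optimization. Estimates like Lemma 4.1(i) are familiar for the gradient method on functions that lie between two quadratics [8]. Convex functions built around a prescribed cycle have served as counterexamples for the heavy-ball method [7].

Section 2 states the method and the assumptions, and Section 3 reduces the local iteration to a gradient iteration. The comparison theorem is proved in Section 4 and its sharpness in Section 5. Section 6 contains two explicit examples, and Section 7 lists open problems.

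**Notation.** The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{0,t\}$. The constraints are indexed by $E\cup I=\{1,\dots,m\}$. For $U\subset\{1,\dots,m\}$, $\mathbb R^U$ is the subspace of vectors of $\mathbb R^m$ that vanish outside $U$. The conjugate and the subdifferential of a convex function $\Phi$ are $\Phi^*$ and $\partial\Phi$. For a continuous positively homogeneous map $T$, we write $T^N$ for its $N$-th iterate and $\|T\|=\max_{\|e\|=1}\|T(e)\|$.

## 2. Overview of the method.

A *splitting* is a nonempty set $U\subset\{1,\dots,m\}$, whose elements are the upper-level constraints. Let $\Omega(U)$ be the set defined by the remaining constraints. For $y\in\mathbb R^U$ the Augmented Lagrangian is

$$L(x,y,\rho)=f(x)+\frac\rho2\sum_{i\in U\cap E}\Big(c_i(x)+\frac{y_i}\rho\Big)^2+\frac\rho2\sum_{i\in U\cap I}\Big(c_i(x)+\frac{y_i}\rho\Big)_+^2 .$$

Given $y_k$, an outer iteration computes a local minimizer $x_k$ of $L(\cdot,y_k,\rho)$ on $\Omega(U)$ and sets

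$$[y_{k+1}]_i=[y_k]_i+\rho c_i(x_k)\ \ (i\in U\cap E),\qquad [y_{k+1}]_i=\big([y_k]_i+\rho c_i(x_k)\big)_+\ \ (i\in U\cap I).$$

This is Algorithm 3.1 of [1] with exact subproblems, while the penalty parameter is constant and the safeguards are inactive. Moving constraints to the lower level means replacing $U$ by a splitting $U'\subset U$.

**Assumption 1.** *The point $x_*$ is a KKT point of (1.1) with multiplier $y_*$. The functions are twice continuously differentiable near $x_*$. All constraints are active at $x_*$, and their gradients there are linearly independent.*

Inactive constraints have no effect near the solution, so we have discarded them. Let $H$ be the Hessian of the Lagrangian at $(x_*,y_*)$, and let $J_i=\nabla c_i(x_*)^T$. Define

$$D=\{i\in I\mid [y_*]_i=0\},\qquad S=\{1,\dots,m\}\setminus D .$$

The constraints in $D$ are called *degenerate*. Strict complementarity means that $D=\emptyset$.

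**Assumption 2.** *For all $d\ne0$ such that $J_id=0$ for $i\in S\setminus U$,*

$$\langle d,Hd\rangle+\rho\sum_{i\in S\cap U}(J_id)^2>0 .$$

This is the strong second-order sufficient condition for the subproblem. It holds for large $\rho$ whenever (1.1) satisfies the usual strong second-order sufficient condition. If it holds for $U$, it holds for every $U'\subset U$ with the same $\rho$.

Let $y_*^U$ be the projection of $y_*$ on $\mathbb R^U$. By Lemma 3.1 below, for $y_k$ near $y_*^U$ the subproblem has exactly one KKT point near $x_*$, and we take it as $x_k$. The *convergence factor* of the splitting is

$$q(U)=\lim_{N\to\infty}\left(\limsup_{y_1\to y_*^U}\frac{\|y_{N+1}-y_*^U\|}{\|y_1-y_*^U\|}\right)^{1/N}. \tag{2.1}$$

If $q(U)<1$, the method converges locally and R-linearly with any factor larger than $q(U)$. It is immaterial whether negative inequality multipliers are allowed in $y_1$, because one iteration removes them.

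The factor also measures primal convergence. Indeed, $\|x_k-x_*\|=O(\|y_k-y_*^U\|)$ by Lemma 3.1, and $\|y_{k+1}-y_*^U\|=O(\|x_k-x_*\|)$ by stationarity and linear independence.

## 3. Description of the local iteration.

**Definition.** *A function $\Phi$ on a Euclidean space is* admissible *if it is finite, convex, positive away from the origin, and $\Phi(te)=t^2\Phi(e)$ for $t\ge0$. We denote by $a(\Phi)$ and $b(\Phi)$ the smallest nonnegative numbers $a$ and $b$ such that*

$$(1-a)\|e\|^2\le 2\Phi(e)\le(1+b)\|e\|^2\quad\text{for all } e. \tag{3.1}$$

*An* orbit *of $\Phi$ is a sequence such that $e_k-e_{k+1}\in\partial\Phi(e_k)$ for all $k$. If $\Phi$ is differentiable, we set $T(e)=e-\nabla\Phi(e)$ and $q(\Phi)=\lim_N\|T^N\|^{1/N}$.*

The limit exists because $\|T^{N+N'}\|\le\|T^N\|\,\|T^{N'}\|$. Note that $a(\Phi)<1$.

Suppose that Assumptions 1 and 2 hold. For $u\in\mathbb R^m$ let

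$$V(u)=\min\{\langle d,Hd\rangle\mid J_id=u_i\ (i\in S),\ \ J_id\le u_i\ (i\in D)\}.$$

The feasible set is nonempty by linear independence. The minimum is attained because $H$ is positive definite on $\{d\mid J_id=0,\ i\in S\}$. The function $V$ is positively homogeneous of degree two and does not depend on the splitting.

By Assumption 2, the form $\langle d,Hd\rangle+\rho\|u\|^2$ is positive definite on the subspace $\{(d,u)\mid u\in\mathbb R^U,\ J_id=u_i\ (i\in S)\}$. Minimizing over $d$, we see that

$$\Gamma_U(w)=\frac12\|w\|^2+\frac1{2\rho}V(-w),\qquad w\in\mathbb R^U,$$

is admissible and strongly convex. Hence its conjugate $\Phi_U=\Gamma_U^*$ on $\mathbb R^U$ is admissible and has a Lipschitz gradient. We write $T_U(e)=e-\nabla\Phi_U(e)$.

LEMMA 3.1. *Suppose that Assumptions 1 and 2 hold. For $y_k$ near $y_*^U$, the subproblem has a unique KKT point near $x_*$. This point is a strict local minimizer and a Lipschitz function of $y_k$. Moreover,*

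$$y_{k+1}-y_*^U=T_U(y_k-y_*^U)+o(\|y_k-y_*^U\|), \tag{3.2}$$

*and $q(U)=q(\Phi_U)$.*

*Proof.* Consider the problem in the variables $x$ and $u\in\mathbb R^U$

$$\text{Minimize } f(x)+\langle y_k,u\rangle+\tfrac\rho2\|u\|^2\ \text{ subject to } c_i(x)=u_i\ (i\in E),\ \ c_i(x)\le u_i\ (i\in I). \tag{3.3}$$

Minimization over $u$ gives the subproblem, up to a constant, and the minimizing $u$ satisfies $y_{k+1}=y_k+\rho u$. For $y_k=y_*^U$, the point $(x_*,0)$ is a KKT point of (3.3) with multiplier $y_*$. It satisfies linear independence and strong second-order sufficiency.

Under these two conditions, the theorems of Robinson [12] and Jittorntrum [11] say that the KKT point of the perturbed problem is locally unique, is a strict local minimizer, and is a Lipschitz and directionally differentiable function of the parameter. They also identify its derivative in the direction $e$ as the solution $(d,u)$ of

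$$\text{Minimize } \tfrac12\langle d,Hd\rangle+\langle e,u\rangle+\tfrac\rho2\|u\|^2\ \text{ subject to } J_id=u_i\ (i\in S),\ \ J_id\le u_i\ (i\in D),\ \ u\in\mathbb R^U. \tag{3.4}$$

Eliminating $d$ and writing $w=-\rho u$, the objective becomes $(\Gamma_U(w)-\langle e,w\rangle)/\rho$. So the optimal value of (3.4) is $-\Phi_U(e)/\rho$, and its solution satisfies $w=\nabla\Phi_U(e)$. Thus $e+\rho u=T_U(e)$.

For a Lipschitz map in finite dimensions, the directional expansion is uniform in the direction. This gives (3.2). Since $T_U$ is Lipschitz and homogeneous, (3.2) can be iterated, and the upper limit in (2.1) equals $\|T_U^N\|$. □

Define

$$\rho_*(U)=\max\{-V(u)\mid u\in\mathbb R^U,\ \|u\|\le1\}\in[0,\rho).$$

The second-order conditions for (3.3) show that $x_*$ is a local minimizer of $L(\cdot,y_*^U,r)$ on $\Omega(U)$ if $r>\rho_*(U)$, and is not if $0<r<\rho_*(U)$. So $\rho_*(U)$ is the threshold mentioned in the introduction.

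LEMMA 3.2. *Suppose that Assumptions 1 and 2 hold for $U$, and let $U'\subset U$. Then*

$$\Phi_{U'}(e)=\min_{s\in\mathbb R^{U\setminus U'}}\Phi_U(e+s),\qquad e\in\mathbb R^{U'}. \tag{3.5}$$

*Moreover, $a(\Phi_{U'})\le a(\Phi_U)$ and*

$$b(\Phi_{U'})\le b(\Phi_U)=\frac{\rho_*(U)}{\rho-\rho_*(U)}.$$

*Proof.* The right-hand side of (3.5) is finite and convex. Its conjugate is the restriction of $\Gamma_U$ to $\mathbb R^{U'}$, which is $\Gamma_{U'}$. This proves (3.5).

By (3.5), the lower bound in (3.1) passes from $\Phi_U$ to $\Phi_{U'}$. So does the upper bound, taking $s=0$. Finally, $2\Phi_U\le(1+b)\|\cdot\|^2$ is equivalent to $2\Gamma_U\ge\|\cdot\|^2/(1+b)$, that is, to $1-\rho_*(U)/\rho\ge1/(1+b)$. □

We call the right-hand side of (3.5) a *marginal* of $\Phi_U$.

## 4. Comparison of two splittings.

LEMMA 4.1. *Let $\Phi$ be admissible, $a=a(\Phi)$ and $b=b(\Phi)$.*

(i) *If $b\le1$, then $\|e-w\|^2\le(a+b-ab)\|e\|^2$ for all $e$ and all $w\in\partial\Phi(e)$.*

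(ii) *If $\Phi$ is differentiable, then $q(\Phi)\ge a$.*

(iii) *If $\Phi$ is a quadratic form, then $q(\Phi)=\max\{a,b\}$. If $\Phi$ is differentiable and $\frac12\|\cdot\|^2-\Phi$ is convex, then $q(\Phi)=a$.*

*Proof.* (i) Homogeneity gives $\langle e,w\rangle=2\Phi(e)$, and therefore $\Phi^*(w)=\Phi(e)$. By (3.1) and its conjugate form, $\langle e,w\rangle\ge(1-a)\|e\|^2$ and $\|w\|^2\le(1+b)\langle e,w\rangle$. Hence

$$\|e-w\|^2\le\|e\|^2-(1-b)\langle e,w\rangle\le\big(1-(1-a)(1-b)\big)\|e\|^2 .$$

(ii) We may assume that $a>0$. A minimizer $e$ of $\Phi$ on the unit sphere satisfies $\nabla\Phi(e)=(1-a)e$. So $T^N(e)=a^Ne$.

(iii) In the first case $T$ is a symmetric matrix with spectral radius $\max\{a,b\}$. In the second case let $F=\frac12\|\cdot\|^2-\Phi$, so that $T=\nabla F$ and $2F\le a\|\cdot\|^2$. By convexity and homogeneity,

$$\langle T(e),z\rangle\le F(z)+F(e)\le a\qquad\text{for unit vectors } e,z .$$

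Thus $\|T\|\le a$, and (ii) gives equality. □

THEOREM 4.2. *Suppose that Assumptions 1 and 2 hold for $U$, and let $U'\subset U$ be a splitting with the same penalty parameter.*

(i) *If strict complementarity holds, or if $H$ is positive semidefinite (in particular, if the problem is convex), then $q(U')\le q(U)$.*

(ii) *If $\rho>2\rho_*(U)$, then $b=\rho_*(U)/(\rho-\rho_*(U))$ and $q=q(U)$ belong to $[0,1)$, and*

$$q(U')\le\sqrt{q+b-qb}<1 . \tag{4.1}$$

*Proof.* (i) If $D=\emptyset$, then $V$, $\Phi_U$ and $\Phi_{U'}$ are quadratic forms. If $H$ is positive semidefinite, then $V$ is convex. In that case $\Gamma_U-\frac12\|\cdot\|^2$ is convex, so $\nabla\Phi_U$ is nonexpansive and $\frac12\|\cdot\|^2-\Phi_U$ is convex. The same holds for $U'$. In both cases the claim follows from Lemmas 3.2 and 4.1(iii).

(ii) We have $b=b(\Phi_U)<1$, so $q<1$ by Lemma 4.1(i). Using Lemmas 4.1(i), 3.2 and 4.1(ii), in this order,

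$$1-q(U')^2\ge\big(1-a(\Phi_{U'})\big)\big(1-b(\Phi_{U'})\big)\ge\big(1-a(\Phi_U)\big)(1-b)\ge(1-q)(1-b).\qquad □$$

**Remark.** An analysis based on the contraction in a single iteration cannot detect a slowdown. If $s$ attains the minimum in (3.5), then $T_U(e+s)=T_{U'}(e)+s$. Therefore $\|T_U\|\le1$ implies $\|T_{U'}\|\le\|T_U\|$. A slowdown arises when the splitting $U$ has poor steps but cannot repeat them, while $U'$ repeats them forever.

## 5. Sharpness of the comparison.

We first design an admissible function whose orbits are fast and whose marginal has a slow cycle. We then approximate it by the function $\Phi_U$ of a quadratic program.

### 5.1. From convex functions to quadratic programs.

Let $\eta>0$, let $M\in\mathbb R^{3\times r}$, and let $Q\in\mathbb R^{r\times r}$ be symmetric and positive definite. Consider the problem in $(x,z)\in\mathbb R^3\times\mathbb R^r$

$$\text{Minimize } \frac1{2\eta}\|x+Mz\|^2+\frac12\langle z,Qz\rangle-\frac12\|x\|^2\ \text{ subject to } x_1=x_2=x_3=0,\ \ z\ge0. \tag{5.1}$$

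Throughout this section $\rho=1$, $U$ consists of the three equalities, and $U'$ of the first two. The bounds stay at the lower level. Any other value of $\rho$ is obtained by scaling the objective.

The origin is the unique solution of (5.1), and all its multipliers vanish. The subproblems are strictly convex, and Assumptions 1 and 2 hold. Problem (3.4) is the subproblem itself. Hence $y_{k+1}=T_U(y_k)$ for *every* $y_k$, and likewise for $U'$. Minimizing over $x+Mz$ gives

$$\Phi_U(e)=\frac\eta2\|e\|^2+\max_{z\ge0}\Big\{\langle Mz,e\rangle-\frac12\langle z,Qz\rangle\Big\}. \tag{5.2}$$

For admissible functions, $\Phi_j\to\Phi$ will mean uniform convergence on the unit sphere. Equivalently, $(1-\varepsilon_j)\Phi\le\Phi_j\le(1+\varepsilon_j)\Phi$ with $\varepsilon_j\to0$. In this case $a(\Phi_j)\to a(\Phi)$, $b(\Phi_j)\to b(\Phi)$, and the marginals converge too.

LEMMA 5.1. *Every admissible function on $\mathbb R^3$ is a limit of functions of the form (5.2).*

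*Proof.* The function $\sqrt{2\Phi}$ is the gauge of the convex set $\{2\Phi\le1\}$, so it is the support function of a compact set $P$. Let the columns $m_i$ of $M$ form an $\eta$-net of $P$, and put $t(e)=\max_i\langle m_i,e\rangle_+$. Then $|t(e)-\sqrt{2\Phi(e)}|\le\eta\|e\|$.

Choose $Q$ so that $\langle z,Qz\rangle=(\sum_iz_i)^2+\eta\|z\|^2$. The maximum in (5.2) is at most $t(e)^2/2$, because $\langle Mz,e\rangle\le t(e)\sum_iz_i$. It is at least $t(e)^2/(2+2\eta)$, as we see by taking $z$ with one nonzero entry. Let $\eta\to0$. □

LEMMA 5.2. *Let $\Phi_j\to\Phi$ be admissible, with each $\Phi_j$ differentiable, and let $T_j(e)=e-\nabla\Phi_j(e)$.*

(i) *Let $\theta>0$. Suppose that every orbit of $\Phi$ with $e_0\neq0$ satisfies $\|e_N\|<\theta^N\|e_0\|$ for some $N\ge1$. Then $q(\Phi_j)\le\theta$ for $j$ large enough.*

(ii) *Suppose that the space is $\mathbb R^2$. Let $p_1,\dots,p_\ell$ be unit vectors, $p_{\ell+1}=p_1$, and $0<\lambda'<\lambda$. Suppose that near each $p_i$ the function $\Phi$ is a quadratic form, so that $e-\nabla\Phi(e)=A_ie$ there, and that*

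$$A_ip_i=\lambda p_{i+1},\qquad|\det A_i|<\lambda^2 .$$

*Then there is a closed cone $K$ with nonempty interior such that, for $j$ large enough and all $e\in K\setminus\{0\}$,*

$$T_j^\ell(e)\in\operatorname{int}K\quad\text{and}\quad\|T_j^\ell(e)\|>(\lambda')^\ell\|e\| .$$

*In particular, $q(\Phi_j)\ge\lambda'$.*

*Proof.* (i) We claim that there is $N_0$ such that, for all large $j$, every $e\neq0$ satisfies $\|T_j^N(e)\|<\theta^N\|e\|$ for some $1\le N\le N_0$.

Otherwise there are indices $j_\nu\to\infty$ and unit vectors $e^\nu$ with $\|T_{j_\nu}^N(e^\nu)\|\ge\theta^N$ for all $N\le\nu$. The gradients $\nabla\Phi_j$ are uniformly bounded on bounded sets. So, along a diagonal subsequence, $T_{j_\nu}^N(e^\nu)\to e_N$ for every $N\ge0$. The subgradient inequalities pass to the limit. Hence $\{e_N\}$ is an orbit of $\Phi$ with $\|e_0\|=1$ and $\|e_N\|\ge\theta^N$ for all $N$, which contradicts the hypothesis.

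Applying the claim repeatedly along an orbit gives $\|T_j^N\|\le C_j\theta^N$ for some constant $C_j$.

(ii) The matrix $A=A_\ell\cdots A_1$ satisfies $Ap_1=\lambda^\ell p_1$ and $|\det A|<\lambda^{2\ell}$. So its other eigenvalue is real and has modulus smaller than $\lambda^\ell$. Let $p'$ be a corresponding eigenvector, and let

$$K=\{t_1p_1+t_2p'\mid|t_2|\le\kappa t_1\}.$$

For small $\kappa>0$, the matrix $A$ has the two properties asserted for $T_j^\ell$. Moreover, $A_{i-1}\cdots A_1(K\setminus\{0\})$ lies in an open cone around $p_i$ on which $\Phi$ is quadratic, for $i=1,\dots,\ell$.

On compact subsets of these cones $\nabla\Phi_j\to\nabla\Phi$ uniformly [13, Theorem 25.7]. Therefore $T_j^\ell\to A$ uniformly on the unit vectors of $K$. Both properties are strict, so they hold for $T_j^\ell$ when $j$ is large. □

### 5.2. The largest slowdown.

THEOREM 5.3. *Let $q,b\in[0,1)$ and $\varepsilon>0$. There is a problem of the form (5.1) such that*

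$$|q(U)-q|\le\varepsilon,\qquad\Big|\frac{\rho_*(U)}{\rho-\rho_*(U)}-b\Big|\le\varepsilon,\qquad q(U')\ge\sqrt{q+b-qb}-\varepsilon .$$

*Proof.* By continuity we may assume that $q,b>0$.

*The cycle.* Since $q(1-b)>0$, we can choose $\lambda>0$ with

$$b<\lambda^2<q+b-qb,\qquad\lambda>\sqrt{q+b-qb}-\varepsilon .$$

Let $\gamma=(\lambda^2-b)/(\lambda(1-b))$. Then $0<\gamma<1$, the second inequality being equivalent to $(\lambda-1)(\lambda+b)<0$. Take unit vectors $p_1,p_2\in\mathbb R^2$ with $\langle p_1,p_2\rangle=\gamma$, and put

$$w_1=p_1-\lambda p_2,\qquad w_2=p_2-\lambda p_1,\qquad\beta=1-\lambda\gamma=\frac{1-\lambda^2}{1-b}.$$

Direct calculation gives

$$\langle w_i,p_i\rangle=\beta>1-q,\qquad\|w_i\|^2=(1+b)\beta,\qquad\langle w_1,p_2\rangle=\langle w_2,p_1\rangle=\gamma-\lambda<\beta .$$

Define

$$G(v)=\frac1{2\beta}\max_{i=1,2}\langle w_i,v\rangle_+^2,\qquad v\in\mathbb R^2 .$$

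Then $2G(v)\le(1+b)\|v\|^2$, with equality at $v=w_i$. Near $p_i$ only the $i$-th term is active. So $v-\nabla G(v)=A_iv$ there, where $A_iv=v-\langle w_i,v\rangle w_i/\beta$. We have

$$A_1p_1=\lambda p_2,\qquad A_2p_2=\lambda p_1,\qquad|\det A_i|=b<\lambda^2 .$$

*The additional constraint.* Choose $\delta\in(0,1)$ such that $b+2\delta<1$, $2\delta<\varepsilon$ and $(1-q)(1+\delta^2)<\beta$. For $e=(v,s)\in\mathbb R^2\times\mathbb R$ let

$$\Phi(v,s)=\max\Big\{\frac{1-q}2\|e\|^2,\ \ G(v)+\frac12\big(s+\delta\|v\|\big)_+^2\Big\}.$$

This function is admissible. The first term shows that $a(\Phi)\le q$, and the value at $(0,-1)$ gives $a(\Phi)=q$. Since $(s+\delta\|v\|)^2\le s^2+2\delta\|e\|^2$, we also have $b\le b(\Phi)\le b+2\delta$.

The marginal $\min_s\Phi(v,s)$ is at least $G(v)$. The choice $s=-\delta\|v\|$ shows that it equals $G(v)$ near $p_1$ and $p_2$, because $2G(p_i)=\beta>(1-q)(1+\delta^2)$. So the marginal satisfies the hypotheses of Lemma 5.2(ii).

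*The orbits of $\Phi$.* We claim that every orbit $e_k=(v_k,s_k)$ satisfies

$$\limsup_k\|e_k\|^{1/k}\le q. \tag{5.3}$$

A subgradient of $\Phi$ is a convex combination of subgradients of its active terms. Hence

$$e_{k+1}=(1-t_k)\,q\,e_k+t_k\tilde e_k,\qquad0\le t_k\le1,$$

where, if $t_k>0$, the second term is active and $e_k-\tilde e_k$ is one of its subgradients. By Lemma 4.1(i), $\|\tilde e_k\|\le\omega\|e_k\|$ for a constant $\omega\in(0,1)$. The last component of $\tilde e_k$ is $s_k-(s_k+\delta\|v_k\|)_+$. Therefore

$$\|e_{k+1}\|\le\big((1-t_k)q+t_k\omega\big)\|e_k\|,\qquad s_{k+1}=(1-t_k)qs_k+t_k\min\{s_k,-\delta\|v_k\|\}. \tag{5.4}$$

Suppose first that $s_k\ge0$ for all $k$. Then (5.4) gives $t_k(qs_k+\delta\|v_k\|)=qs_k-s_{k+1}$. With $C=1/\min\{q,\delta\}$ we obtain $t_k\|e_k\|\le C(qs_k-s_{k+1})$. Consequently

$$\|e_{k+1}\|+Cs_{k+1}\le q\,(\|e_k\|+Cs_k),$$

and (5.3) follows.

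Suppose now that $s_k<0$ for some $k$. Then $s_{k+1}\le((1-t_k)q+t_k)s_k<0$, and the same holds at all later indices. Combining this with (5.4) and $(1-t_k)q+t_k\omega\le1$, we get

$$\frac{|s_{k+1}|}{\|e_{k+1}\|}\ge\big(1+t_k(1-\omega)\big)\frac{|s_k|}{\|e_k\|}.$$

These ratios are positive and do not exceed 1, so $t_k\to0$. By (5.4), this implies (5.3).

*Conclusion.* By Lemma 5.1 there are problems (5.1) whose functions $\Phi_U$ converge to $\Phi$. By (3.5), their functions $\Phi_{U'}$ converge to the marginal of $\Phi$. Far enough in this sequence, the following hold.

- By (5.3) and Lemma 5.2(i), $q(U)\le q+\varepsilon$.
- By Lemma 4.1(ii), $q(U)\ge a(\Phi_U)\ge q-\varepsilon$.
- Since $b(\Phi_U)\to b(\Phi)$, we have $|b(\Phi_U)-b|\le\varepsilon$.
- By Lemma 5.2(ii), $q(U')\ge\sqrt{q+b-qb}-\varepsilon$.

Together with the formula for $b(\Phi_U)$ in Lemma 3.2, this proves the theorem. □

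### 5.3. Loss of convergence.

THEOREM 5.4. *There is $\theta<1$ with the following property. For every $\varepsilon>0$ there is a problem of the form (5.1) such that*

$$(2-\varepsilon)\rho_*(U)<\rho<2\rho_*(U),\qquad q(U)\le\theta,\qquad q(U')>1 .$$

*With the splitting $U$, the multipliers converge R-linearly to the true ones from every $y_1$. With the splitting $U'$, $\|y_k\|\to\infty$ for every $y_1$ in a nonempty open cone.*

*Proof.* Let $p_1,p_2,p_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$, with indices read modulo 3. For $\lambda\ge1$ put $w_i=p_i-\lambda p_{i+1}$ and

$$G_\lambda(v)=\frac1{2+\lambda}\max_i\langle w_i,v\rangle_+^2,\qquad R(v,s)=\frac34\|v\|^2+\frac1{10}\big(s-[v]_1\big)^2 .$$

The function $\Phi^\lambda(v,s)=\max\{R(v,s),G_\lambda(v)\}$ is admissible. Its marginal is $\max\{\frac34\|v\|^2,G_\lambda(v)\}$.

*The marginal for $\lambda>1$.* We have

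$$\langle w_i,p_i\rangle=1+\frac\lambda2,\qquad\langle w_{i+1},p_i\rangle=\frac{\lambda-1}2,\qquad\langle w_{i-1},p_i\rangle<0,\qquad G_\lambda(p_i)=\frac{2+\lambda}4>\frac34 .$$

So, near $p_i$, the marginal equals $\langle w_i,v\rangle^2/(2+\lambda)$. The corresponding matrix is given by $A_iv=v-2\langle w_i,v\rangle w_i/(2+\lambda)$. Since $\|w_i\|^2=1+\lambda+\lambda^2$,

$$A_ip_i=\lambda p_{i+1},\qquad|\det A_i|=\frac{\lambda(1+2\lambda)}{2+\lambda}<\lambda^2 .$$

Thus Lemma 5.2(ii) applies with any $\lambda'\in(1,\lambda)$.

*The orbits of $\Phi^1$.* For $\lambda=1$ we have $G_1(v)=\max_i\langle n_i,v\rangle_+^2$, where the $n_i=w_i/\sqrt3$ are unit vectors at mutual angles of $120^\circ$. The Hessian of $R$ has its eigenvalues in $(0,1.9]$. It follows that $b(\Phi^1)=1$, and that a gradient step for $R$ strictly reduces the norm of any $e\neq0$.

If the term $\langle n_i,v\rangle_+^2$ is active at $e=(v,s)\ne0$, then

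$$\langle n_i,v\rangle>0,\qquad\langle n_i,v\rangle^2\ge\frac34\|v\|^2+\frac1{10}\big(s-[v]_1\big)^2. \tag{5.5}$$

In particular, the angle between $v$ and $n_i$ is at most $30^\circ$, so at most one such term is active. Its gradient step is the reflection

$$(v,s)\mapsto\big(v-2\langle n_i,v\rangle n_i,\ s\big).$$

A step of an orbit is a convex combination of the steps of the active terms. Hence it never increases the norm, and it preserves the norm only if it is such a reflection.

Suppose that $\|e_3\|=\|e_0\|>0$. Then the three steps are reflections, and $s_0=s_1=s_2$. Let $\alpha_k\le30^\circ$ be the angle between $v_k$ and the normal $n_{i_k}$ used at step $k$. The vector $v_{k+1}$ makes the angle $\alpha_k$ with $-n_{i_k}$, and $-n_{i_k}$ makes an angle of at least $60^\circ$ with every $n_j$. So $\alpha_k+\alpha_{k+1}\ge60^\circ$ for $k=0,1$.

Therefore $\alpha_0=\alpha_1=\alpha_2=30^\circ$, and (5.5) forces

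$$[v_0]_1=[v_1]_1=[v_2]_1=s_0 .$$

The points $v_0,v_1,v_2$ thus lie on a line, and they also lie on a circle. They are distinct: consecutive ones differ by (5.5), and $v_2=v_0$ would give $n_{i_1}=-n_{i_0}$. This is impossible.

We conclude that $\|e_3\|<\|e_0\|$ whenever $e_0\ne0$. The set of orbit segments $(e_0,\dots,e_3)$ with $\|e_0\|=1$ is compact. So there is $\theta\in(0,1)$ such that $\|e_3\|<\theta^3\|e_0\|$ for every orbit with $e_0\neq0$.

*Conclusion.* Let $\lambda_j$ decrease to 1. By Lemmas 5.1 and 5.2(ii), for each $j$ there is a problem (5.1) with two properties. Its function $\Phi_U$ is within $1/j$ of $\Phi^{\lambda_j}$ on the unit sphere. Its map $T_{U'}^3$ sends a cone with nonempty interior into itself and expands norms there by a fixed factor larger than 1.

For this problem $q(U')>1$. The multipliers of $U'$ that start in the interior of the cone tend to infinity along every third iterate, and hence along the whole sequence, because $\|T_{U'}\|$ is finite.

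These functions $\Phi_U$ converge to $\Phi^1$. By Lemma 5.2(i), $q(U)\le\theta$ for large $j$. Since $y_{k+1}=T_U(y_k)$ holds everywhere, convergence takes place from every $y_1$.

Finally, $b(\Phi_U)\to1$. Also $b(\Phi_U)>1$, since otherwise Lemmas 3.2 and 4.1(i) would give $q(U')\le1$. By Lemma 3.2, $\rho/\rho_*(U)=1+1/b(\Phi_U)$ is smaller than 2 and tends to 2. □

**Remark.** The moved constraint may be a simple bound. Replace $x_3=0$ by $x_3\ge0$ in (5.1), and add $x_3$ to the objective. The new bound has multiplier 1, and the factors $q(U)$ and $q(U')$ do not change.

**Remark.** Perturbing the problem to restore strict complementarity does not remove the divergence. Add $\sigma\sum_iz_i$, with $\sigma>0$, to the objective of a problem from Theorem 5.4. By strong convexity of the subproblems, each multiplier update changes by $O(\sigma)$, uniformly in $y_k$. So $U$ still reduces the error to $O(\sigma)$. Since the two properties in Lemma 5.2(ii) are strict, $U'$ still diverges from the points of $K$ whose norm exceeds a fixed multiple of $\sigma$.

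## 6. Examples.

The problems of Section 5 come from an approximation argument. The following two can be solved by hand.

**Example 1:** *Loss of finite termination.*

$$\begin{array}{ll}\text{Minimize}&\frac12z_1^2+\frac12z_2^2+(x_2+x_1)z_1+(x_2-x_1)z_2\\ \text{subject to}&x_1=0,\quad x_2=0,\quad z_1\ge0,\quad z_2\ge0 .\end{array}$$

The unique solution is the origin, with null multipliers. We keep the bounds at the lower level and take $\rho>2$, so that the subproblems are strictly convex.

Suppose that both equalities are penalized. In the orthogonal coordinates $\xi=(x_2\pm x_1)/\sqrt2$, elimination of $z$ leaves two copies of the problem of minimizing

$$-(-\xi)_+^2+y\xi+\frac\rho2\xi^2 .$$

Here $y$ is the corresponding rotated multiplier. The update sends $y>0$ to $-2y/(\rho-2)<0$, and it sends $y\le0$ to $0$. So the multipliers are exact after two outer iterations, from any starting point.

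Now move $x_2=0$ to the lower level. Elimination of $z$ leaves $-\frac12x_1^2+yx_1+\frac\rho2x_1^2$, and the update is

$$y_{k+1}=-\frac{y_k}{\rho-1}.$$

For $y_1\ne0$, finite termination has become linear convergence. Its factor tends to 1 as $\rho$ decreases to 2.

**Example 2:** *Unbounded penalty parameters.*

Assumption 11 of [1] is weaker than our Assumption 2. It requires $H$ to be positive definite only on the subspace orthogonal to all active gradients. Theorem 5.5 of [1] asserts that, together with its other hypotheses, this keeps the penalty parameters bounded, even with degenerate lower-level constraints. Consider

$$\text{Minimize } xz+\tfrac14z^4\ \text{ subject to } x=0\ \text{(upper level)},\quad z\ge0\ \text{(lower level)}.$$

The unique solution is the origin. The active gradients are linearly independent, the multipliers vanish, and the subspace of Assumption 11 is $\{0\}$.

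Run Algorithm 3.1 of [1], including its penalty update, with global minimizers of the subproblems and a safeguarding interval that contains 0 in its interior. For the safeguarded multiplier $\bar y$, minimization over $x$ gives $x=-(z+\bar y)/\rho$. Up to a constant, it leaves

$$\varphi(z)=\frac{z^4}4-\frac{(z+\bar y)^2}{2\rho},\qquad z\ge0 .$$

Take $z=0$ if $|\bar y|\ge\rho^{-1/2}/4$, and $z=\rho^{-1/2}$ otherwise. In both cases $\varphi(z)\le-1/(32\rho^2)$. At the computed point, $\varphi(z_k)\ge-\rho_kx_k^2/2$. Therefore

$$|x_k|\ge\tfrac14\rho_k^{-3/2}\quad\text{for all } k .$$

If $\{\rho_k\}$ were bounded, the test $|x_k|\le\tau|x_{k-1}|$, with $\tau<1$, would hold for all large $k$. This contradicts the last inequality, so $\rho_k\to\infty$. Since $\varphi(z_k)<0$ and the safeguarded multipliers are bounded, it follows that $z_k\to0$ and $x_k\to0$.

Thus Assumptions 7–13 of [1] hold with null tolerances, and the penalty parameters are unbounded. The proof in [1] treats the lower-level constraints that are active at $x_*$ as equalities, but a degenerate one need not be active at the iterates. Boundedness results that assume the ordinary second-order sufficient condition are not affected.

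## 7. Final Remarks.

Under Assumptions 1 and 2, moving a constraint to the lower level never worsens the local convergence factor of a convex or strictly complementary problem. When both properties fail, the move can worsen it, and (4.1) gives the exact worst case for $\rho>2\rho_*$. Our comparison concerns outer iterations with a fixed penalty parameter and does not count the cost of the subproblems. In the divergent case, the algorithm of [1] would react by increasing $\rho$.

We leave the following questions open.

1. When $\rho<2\rho_*(U)$ and $q(U)<1$, how large can $q(U')$ be? Theorem 5.4 shows only that it can exceed 1.
2. Does (4.1) remain true under the ordinary second-order sufficient condition? The subproblems may then have several nearby minimizers, and the proof of Lemma 4.1(ii) no longer applies.
3. What is the smallest number of degenerate constraints needed for loss of convergence?
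4. Can $q(U)$ be computed from $H$ and the constraint gradients? Under strict complementarity it is a spectral radius, but in general it is the growth rate of a piecewise linear map.
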